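# Limits of Gibbs Thompson Sampling and Graph Discovery Under Unknown Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Gleich, Laber and Volfovsky (2026) learn an unknown interference network together with a treatment policy, using Thompson sampling driven by a warm-started Gibbs sampler. They ask whether this sampler inherits the regret guarantee of exact posterior sampling, and whether graph discovery costs $n\log T$ or $n^2\log T$. We answer both questions.

In the linear-in-means model with shared coefficients, $n\ge 25$ units and integer budget $n/5$, their algorithm has linear Bayesian regret under its own prior. This holds for all hyperparameters, even if the number of sweeps grows exponentially with the round. Superexponential growth restores sublinear regret. For large $n$ divisible by 10, the lower bound extends to a class of warm-started samplers that may change $c_0n^2$ edges per step, including blocked and collapsed samplers. Forced exploration at a vanishing rate does not help.

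These bounds rest on a rare event. With unknown unit baselines, known effects, low noise and at least logarithmic mean degree, failure is typical: with probability tending to one, the Gibbs sampler never leaves its first random graph.

Finally, for a known threshold reward and budget two, the minimax regret over all graphs is of order $n^2\log T$ as $T\to\infty$, which matches explore-then-commit.

## 1 Introduction

When treatments spill over between units, the value of treating a unit depends on its neighbors. An experimenter who cannot observe the network must infer it from outcomes while allocating treatment. Thompson sampling is a natural approach, but it requires draws from a posterior over $2^{\binom n2}$ graphs.

Gleich, Laber and Volfovsky (2026), henceforth GLV, make the approach practical with an edge-wise Gibbs sampler whose state carries over between rounds. We call their algorithm Gibbs-TS. They give a $\sqrt T$ regret bound for exact sampling under additive spillovers, report simulations consistent with that rate, and leave open whether Gibbs-TS has a similar guarantee. Beyond additive spillovers, they bound the cost of graph discovery between orders $n\log T$ and $n^2\log T$, and ask for this gap to be closed.

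We show that neither upper bound can be improved in the hoped-for way. Our contributions are the following.

1. **Linear regret for local samplers.** Under shared-coefficient linear-in-means rewards with integer budget $n/5\ge5$, Gibbs-TS has linear Bayesian regret although its model and prior are correct. For large $n$ divisible by 10, so does every sampler in the class of Section 4 that changes at most $c_0n^2$ edges per step. Both statements allow exponentially many steps per round and forced exploration of density zero (Theorem 1).

2. **Matching thresholds.** Gibbs-TS has sublinear regret once its sweep count grows faster than every exponential. So does a sampler that redraws all $\binom n2$ edges at once (Theorem 2).

3. **Failure on typical networks.** With unknown baselines, known effects, low noise and mean degree between order $\log n$ and $n/2$, Gibbs-TS freezes with high probability at a graph independent of the truth. As $n\to\infty$, it does no better than random assignment (Theorem 3).

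4. **The cost of graph discovery.** For a known threshold reward and budget two, the worst-case cost is of order $n^2\log T$. This raises GLV's lower bound by a factor of order $n$ (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 define the model and the samplers, Section 5 states the results, and Section 6 discusses their scope. The proofs are in the appendices.

## 2 Background and Related Work

**Adaptive experimentation under interference.** Agarwal et al. (2024) and Jamshidi et al. (2025) study bandits with arbitrary neighborhood rewards. Wang et al. (2026) prove $\sqrt T$ lower bounds for sparse linear spillovers with unknown weights. In these papers the reward functions must be learned. Theorem 4 fixes the reward function and so isolates the cost of the graph. The best previous lower bound we know for that cost is GLV's $\Omega(n\log T)$. We use the change-of-measure method of Graves and Lai (1997) on a new instance.

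**Approximate Thompson sampling.** Mazumdar et al. (2020) obtain regret guarantees for Langevin samplers under log-concavity conditions. Phan et al. (2019) construct approximations with small divergence error and linear Bayesian regret. They also show that vanishing forced exploration repairs a class of under-exploring approximations.

The closest negative result is due to Vashishtha and Maillard (2026). They show that a warm-started Laplace approximation can stay at the wrong mode of a bimodal likelihood, which gives linear regret at a fixed true parameter. Theorem 1 concerns a whole class of Markov chains that preserve the posterior exactly. It holds in a standard additive model and survives forced exploration.

**Slow mixing and incomplete learning.** Our escape estimate is a bottleneck bound (Levin and Peres, 2017). Bhamidi et al. (2011) apply such bounds to chains that update $o(n)$ edges of an exponential random graph. Summable escape probabilities also explain the failure of rapidly cooled annealing (Hajek, 1988), and self-confirming actions go back to Rothschild (1974).

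Which moves connect the graphs sharing a statistic is a question about Markov bases (Diaconis and Sturmfels, 1998). Preti et al. (2023) give an ensemble that needs moves of unbounded size. The dependence between Gibbs blocks behind Theorem 3 is familiar from hierarchical models (Papaspiliopoulos et al., 2007). Our main new ingredient is an arithmetic construction showing that neighbor averages create self-confirming bottlenecks of width $\Omega(n^2)$.

## 3 Model

**Setup.** An unknown simple undirected graph $A$ connects $n$ units. Unit $i$ has neighborhood $\mathcal N_i$ and degree $d_i$. In round $t$ the experimenter picks $Z_t\in\{0,1\}^n$ with $\|Z_t\|_1\le B$ and observes
$$r_t=H(Z_t;A)\theta+\varepsilon_t,\qquad \varepsilon_t\overset{\text{iid}}{\sim}N(0,\sigma^2I_n),\quad\sigma>0 .$$
Under the prior $\pi_0$, the edges are independent Bernoulli$(\rho)$ variables with $0<\rho<1$, and $\theta$ is independent of $A$. We write $\pi_t$ for the posterior after $t$ rounds.

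**Outcome model.** The *exposure* $x_i(Z;A)$ is the fraction of $i$'s neighbors that are treated. It is zero if $i$ is isolated. The shared-coefficient linear-in-means model is
$$H(Z;A)\theta=\mu Z+\beta\,x(Z;A),\qquad\theta=(\mu,\beta).\tag{1}$$
Its total mean reward is linear in $Z$:
$$f(Z)=\sum_jZ_j\big(\mu+\beta s_j(A)\big),\qquad s_j(A)=\sum_{i\in\mathcal N_j}\frac1{d_i}.$$
We call $s_j$ the *score* of unit $j$. The scores sum to the number of non-isolated units. If $\theta\in\Theta_+=(0,\infty)^2$, it is optimal to treat the $B$ highest scores.

**Regret.** In every model, $f$ denotes total mean reward and $Z^*$ its maximizer. Ties are broken by a fixed order on allocations. The regret is $\mathrm{Reg}_T=\sum_{t\le T}\mathbb E[f(Z^*)-f(Z_t)]$. Its average over a truth drawn from $\pi_0$ is $\mathrm{BayesReg}_T$. The algorithm always uses the correct prior and likelihood.

## 4 Thompson Sampling With a Local Sampler

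Gibbs-TS draws an initial graph from the prior. In round $t$ it runs $K_t\ge1$ sweeps, starting from the graph left by the previous round. A sweep first draws $\theta$ from $\pi_{t-1}(\cdot\mid A)$, which we call a *refresh*. It then redraws each edge in turn from its full conditional. The algorithm plays the optimal allocation for the final state. GLV take $K_t=10$.

**Definition 1.** A *$k$-local sampler* is initialized, warm-started and used to choose allocations in the same way. Round $t$ consists of a refresh and then at most $M_t$ steps. Each step is a refresh or a Markov kernel on $(A,\theta)$ that

- leaves $\pi_{t-1}$ invariant,
- changes at most $k$ edges, and
- stays put with positive probability from every state.

The sequence of kernels may depend arbitrarily on $t$ and on the past data.

Gibbs-TS is $1$-local, with $M_t\le n^2K_t$. The class also contains block Gibbs updates of $k$ edges and lazy Metropolis–Hastings moves on $k$ edges. It contains their collapsed versions too, which update $A$ with $\theta$ integrated out and redraw $\theta$ when $A$ changes.

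*Forced exploration* overrides the allocation on a set of rounds of asymptotic density zero. This set is deterministic or drawn independently of everything else. The overriding allocation may be any function of past data and independent randomness.

## 5 Theoretical Limits

### 5.1 Linear Regret Under Additive Spillovers

**Theorem 1 (Local samplers).** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Consider model (1) with $B=n/5$, any $\sigma$ and $\rho$, and any nondegenerate Gaussian prior on $\theta$. Suppose that either*

*(a) $k=1$ and $n\ge25$ is a multiple of $5$, or*

*(b) $k\le c_0n^2$ and $n\ge n_0$ is a multiple of $10$.*

*Then every $k$-local sampler with $M_t=O(C^t)$ for some $C>1$, with or without forced exploration, satisfies*
$$\liminf_{T\to\infty}\ \mathrm{BayesReg}_T/T>0 .$$
*For any other prior on $\theta$ that gives $\Theta_+$ positive mass, the conclusion holds when $C>1$ is close enough to $1$.*

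Part (a) covers the budget and all network sizes in GLV's linear-in-means scaling study. The last sentence covers bounded priors, for which one-step regret is bounded, as GLV's exact-sampling theorem assumes.

The obstruction is that exposure is a ratio. A fixed allocation cannot distinguish one treated neighbor out of two from five out of ten, although the two units differ greatly in influence. In the instances of Appendix A, a local chain moving between these explanations must cross graphs that misfit almost all past rounds. The chance of crossing decays exponentially. Forced exploration contributes only $o(t)$ to the log-likelihood, against a barrier of order $t$.

**Theorem 2 (Sufficient computation).** *For any $H$, $n$, $B$ and any Gaussian prior on $\theta$, possibly degenerate, Gibbs-TS has $\mathrm{BayesReg}_T=o(T)$ if $(\log K_t)/t\to\infty$. The same is true of exact Thompson sampling.*

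Exact sampling is a $\binom n2$-local sampler with one collapsed step. Hence the range of $k$ in Theorem 1(b) is optimal up to a constant, and the exponential step count cannot be replaced by any superexponential one. The proof is in Appendix B.

### 5.2 Failure on Typical Networks

The event behind Theorem 1 has small probability. Failure can become typical when units have their own baselines, as GLV's additive family permits:
$$r_{t,i}=\alpha_i+\mu Z_{t,i}+\beta x_i(Z_t;A)+\varepsilon_{t,i}.\tag{2}$$
Here $\mu\ge0$ and $\beta>0$ are known. The unknown $\alpha_i$ are independent $N(0,\tau^2)$ variables with $\tau\ge\beta$. Let $A^{(t)}$ be the graph used in round $t$. Let $\Delta_n>0$ be the one-round Bayesian regret of treating $B$ uniformly random units.

**Theorem 3 (Freezing).** *There are absolute constants $c_1,C_1>0$ with the following property. In model (2), let $B=n/5$ be an integer, put $d=n\rho$, and suppose*
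$$C_1\log n\le d\le n/2,\qquad \sigma\le\frac{c_1\beta}{d\sqrt{\log n}},\qquad K_t\le n^t .$$
*With probability $1-o(1)$ as $n\to\infty$, Gibbs-TS has $A^{(t)}=A^{(1)}$ and $Z_t=Z_1$ for all $t$. Moreover, uniformly in $T$,*
$$\mathrm{BayesReg}_T\ge(1-o(1))\,T\Delta_n .$$

The graph $A^{(1)}$ is drawn before any data arrive, so it is independent of the true network. When $d$ is of order $\log n$, the theorem needs a signal-to-noise ratio $\beta/\sigma$ of only order $(\log n)^{3/2}$. The proof is in Appendix C.

### 5.3 The Cost of Graph Discovery

Consider the threshold reward
$$r_{t,i}=\gamma\,\mathbf 1\{i\text{ has a treated neighbor}\}+\varepsilon_{t,i},\tag{3}$$
where $\gamma>0$ is known. This is GLV's count-based model with no direct effect and all spillover coefficients equal. Let $R_T^*=\inf\max_A\mathrm{Reg}_T$, where the infimum is over all policies, including those that know $T$.

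**Theorem 4 (Quadratic discovery cost).** *In model (3) with $B=2$ and $n\ge8$,*
$$\Big\lfloor\frac{n-2}6\Big\rfloor^2\frac{\sigma^2}{2\gamma}\le\liminf_{T\to\infty}\frac{R_T^*}{\log T}\le\limsup_{T\to\infty}\frac{R_T^*}{\log T}\le\frac{8n^2\sigma^2}{\gamma}.$$

The upper bound is GLV's explore-then-commit bound. On this model it is therefore tight in $n$, $\sigma$, $\gamma$ and $T$, up to an absolute constant. The instance in Appendix D has order $n^2$ alternatives that must be ruled out. A nearly optimal allocation tests one of them, and an allocation that tests more loses order $n\gamma$.

## 6 Limitations and Conclusion

**Limitations.** Theorem 1 gives no useful lower bound on the slope of the regret, so it is compatible with good finite-horizon simulations. Its constants are not optimized. It does not cover unit-specific slopes, tempered chains or restarts. Theorem 3 concerns only the uncollapsed sampler, and we do not know whether failure is typical at constant noise. The hard graphs in Theorem 4 are dense, which leaves room for improvement under sparsity.

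**Conclusion.** The guarantee for exact posterior sampling does not transfer to Gibbs-TS. In the settings of Theorem 1, exponentially many sweeps, large blocks, collapsing and vanishing forced exploration all leave the regret linear. A general guarantee for a sampler in our class requires moves on a constant fraction of all pairs, or more than exponentially many steps. The quadratic cost of graph discovery, by contrast, cannot be avoided by any policy in the worst case.

## Appendix A: Proof of Theorem 1

Fix a set $S$ of $B$ units. Let $U$ be its complement and $z$ its indicator vector.

**Definition 2.** A *$k$-trap* is a nonempty set of graphs $\mathcal T$ together with a graph $A^\dagger$ such that the following hold.

- **(T1)** All graphs in $\mathcal T\cup\{A^\dagger\}$ have the same exposure vector $x^0$ under $z$, and $x^0$ is not a multiple of $z$.
- **(T2)** Every graph in $\mathcal T$ has $\min_Ss_j>\max_Us_j$. The graph $A^\dagger$ has $\max_Us_j\ge\min_Ss_j+1/2$.
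- **(T3)** Let $\partial\mathcal T$ be the set of graphs outside $\mathcal T$ that differ from a member of $\mathcal T$ in at most $k$ edges. Then $x(z;A)\notin\operatorname{span}(z,x^0)$ for all $A\in\partial\mathcal T$.

The theorem follows from Lemmas 1–3.

### A.1 A trap forces linear regret

**Lemma 1.** *If a $k$-trap exists, the conclusions of Theorem 1 hold for $k$-local samplers.*

*Proof.* **The barrier.** Let
$$W=(\partial\mathcal T\times\mathbb R^2)\cup(\mathcal T\times\Theta_+^c).$$
For $\theta^*\in\Theta_+$, put $y^*=\mu^*z+\beta^*x^0$ and
$$v(\theta^*)=\inf_{(A,\theta)\in W}\|H(z;A)\theta-y^*\|^2 .$$
The set $\{H(z;A)\theta:(A,\theta)\in W\}$ is a closed cone. It does not contain $y^*$. For $A\in\mathcal T$, this holds because $z$ and $x^0$ are linearly independent. For $A\in\partial\mathcal T$, an identity $y^*=\mu z+\beta x(z;A)$ would force $\beta\ne0$ and contradict (T3).

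Thus $v$ is positive and continuous, and $v(\lambda\theta^*)=\lambda^2v(\theta^*)$ for $\lambda>0$. The set
$$\Theta_C=\{\theta^*\in\Theta_+:v(\theta^*)>4\sigma^2\log C\}$$
is therefore open and nonempty, and has positive Gaussian mass for every $C$. Under any prior charging $\Theta_+$, it has positive mass for $C$ near $1$. Fix the truth $(A^\dagger,\theta^*)$, with $\theta^*\in\Theta_C$ in the support of the prior.

**An auxiliary run.** Run the sampler as usual, but play $z$ in every unforced round. The data of this run do not depend on the sampler's randomness, and we condition on them. If the sampler ends every round in $\mathcal T\times\Theta_+$, then by (T2) this run coincides with the real one.

We have $\pi_t\propto e^{-L_t}\pi_0$, where
$$L_t(A,\theta)=\frac1{2\sigma^2}\sum_{\ell\le t}\Big(\|r_\ell-H(Z_\ell;A)\theta\|^2-\|\varepsilon_\ell\|^2\Big).$$
Let $t'=t-o(t)$ count the unforced rounds, and let $\bar\varepsilon$ be their average noise. Almost surely $\bar\varepsilon\to0$, and the sum of $\|\varepsilon_\ell\|^2$ over forced rounds is $o(t)$. The forced rounds therefore contribute at least $-o(t)$ to $L_t$, uniformly in $(A,\theta)$. They contribute at most $o(t)$, uniformly over bounded $\theta$.

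With $u=H(z;A)\theta-y^*$, the unforced rounds contribute
$$\frac{t'}{2\sigma^2}\big(\|u\|^2-2\langle u,\bar\varepsilon\rangle\big)\ge\frac{t'}{2\sigma^2}\Big(\frac{\|u\|^2}2-2\|\bar\varepsilon\|^2\Big).$$
Hence $\inf_WL_t\ge tv(\theta^*)/(4\sigma^2)-o(t)$.

For $A\in\mathcal T$ and $\|\theta-\theta^*\|\le\eta$, we instead have $L_t\le O(\eta^2)t+o(t)$. Every such ball has positive prior mass and $\eta$ is arbitrary, so $\int e^{-L_t(A,\theta)}\pi_0(d\theta)\ge e^{-o(t)}$. It follows that
$$\max_{A\in\mathcal T}\frac{\pi_t(W)}{\pi_t(A)}\le\exp\Big(-\frac{tv(\theta^*)}{4\sigma^2}+o(t)\Big).\tag{4}$$

**Late rounds.** Suppose round $t+1$ starts at $A\in\mathcal T$. After the opening refresh, the law of the state is at most $\pi_t/\pi_t(A)$ as a measure. Every $\pi_t$-invariant step preserves this inequality. The probability of visiting $W$ during the round is thus at most
$$(M_{t+1}+1)\,\pi_t(W)/\pi_t(A).$$
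A path that avoids $W$ stays in $\mathcal T\times\Theta_+$, because each step changes at most $k$ edges. By (4) and the choice of $\theta^*$, these bounds are summable. Choose $t_0$, depending on the data, so that their sum over $t\ge t_0$ is at most $1/2$.

**Early rounds.** With positive probability, the initial graph lies in $\mathcal T$, every refresh in the first $t_0$ rounds lands in $\Theta_+$, and every other step in those rounds stays put. Here we use that each conditional posterior of $\theta$ is equivalent to its prior.

So, for almost every data sequence, the sampler stays in $\mathcal T\times\Theta_+$ forever with positive probability. On that event, each unforced round loses at least $\beta^*/2$ by (T2). Integrating over the data and the truth and applying Fatou's lemma completes the proof. ∎

### A.2 A trap for single-edge updates

The *type* of unit $i$ is $(e_i,d_i)$, where $e_i$ counts its neighbors across the cut $(S,U)$. For a non-isolated unit, the exposure under $z$ is $e_i/d_i$ on $U$ and $1-e_i/d_i$ on $S$. Multiplying a type by a positive integer preserves the exposure.

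**Lemma 2.** *If $n=5B$ and $B\ge5$, a $1$-trap exists.*

*Proof.* Let $\mathcal T$ consist of one graph. It has a cycle through $S$ and a perfect matching on $U$, and each unit of $S$ is joined to its own four units of $U$. The types are $(4,6)$ on $S$ and $(1,2)$ on $U$. The scores are $7/3$ on $S$ and $2/3$ on $U$.

Flipping one edge changes the exposures of its two endpoints and of no other unit. Suppose the new exposure vector were $\kappa x^0+\lambda z$. An untouched unit of $U$ gives $\kappa=1$, and an untouched unit of $S$ then gives $\lambda=0$. This is a contradiction, so (T3) holds.

In $A^\dagger$, one unit $u\in U$ has type $(5,10)$, one unit $w\in S$ has type $(8,12)$, and all other types are unchanged. We realize these types as follows.

- Cover $S$ by two cycles meeting only at $w$.
- On $U$, place a five-leaf star centered at $u$, and match the remaining $4B-6$ units.
- Join $u$ to five units of $S$. The units of $S$ still need $4B-1$ cross edges. Take one from each other unit of $U$.

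Then (T1) holds. Also $s_u\ge5/2+5/12$, while $s_j\le7/3$ on $S\setminus\{w\}$. This gives (T2). ∎

### A.3 A trap of quadratic width

**Lemma 3.** *If $n$ is a sufficiently large multiple of $10$ and $B=n/5$, a $k$-trap exists for every $k\le2\cdot10^{-12}n^2$.*

*Proof.* **The types.** By the prime number theorem, we can choose primes $a,q_1,q_2,p_1,p_2$ with
$$\frac B{2\cdot10^5}\le a\le\frac B{10^5},\qquad2a<q_1<q_2<3a,$$
$$5a<p_1<5.2a,\qquad5.8a<p_2<6a.$$
It suffices to treat $k=2a^2$. Put $b=4a-3$ and $h=3(B-1)+4a$. Both are odd, since $B$ is even.

Fix $w\in S$. Split $S\setminus\{w\}$ into $S_1,S_2$ and $U$ into $U_1,U_2$, as evenly as possible. Let $\mathcal T$ be the set of all graphs with types
$$(b,p_g)\text{ on }S_g,\qquad(a,q_g)\text{ on }U_g\quad(g=1,2),\qquad(h,h+2)\text{ at }w .$$
Each type is a coprime pair, and each exposure lies in $(0,1)$. The cross degrees balance, because $(B-1)b+h=4Ba$.

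**Realizability.** Take integers $1\le m_i\le40$ with $m_w=1$ and
$$b\sum_{i\in S}(m_i-1)=a\sum_{i\in U}(m_i-1).\tag{5}$$
We claim that some graph has the types $m_i(e_i,d_i)$. We use two classical criteria for a nonincreasing list $(\delta_i)$ of nonnegative integers.

- *Erdős–Gallai.* If its sum is even, the list is the degree sequence of a simple graph when $\sum_{i\le j}\delta_i\le j(j-1)+\sum_{i>j}\min(\delta_i,j)$ for all $j$.
- *Gale–Ryser.* Together with a list $(\delta'_i)$ of equal sum, it is realized by a simple bipartite graph when $\sum_{i\le j}\delta_i\le\sum_i\min(\delta'_i,j)$ for all $j$.

Both conditions hold if all entries are at most $D$ and the sum is at least $D(D+1)$. For $j>D$ this is immediate. For $j\le D$, the inequality $\min(\delta,j)\ge j\delta/D$ shows that each right side is at least $jD$.

Join $w$ to any $h$ units of $U$. Consider the remaining cross degrees, the degrees inside $S$, and the degrees inside $U$. All entries are at most $D=120a$, and each list sums to at least $(B-1)a\ge D(D+1)$. The two cross lists have equal sums by (5), and every inside degree is even. This proves the claim. In particular, $\mathcal T$ is nonempty.

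**Conditions (T1) and (T2).** In any graph of $\mathcal T$,
$$s_j\ge\frac b{3a}>1.3\quad(j\in S),\qquad s_j\le\frac a{5a}+\frac{2a}{2a}=1.2\quad(j\in U).$$
For $A^\dagger$, take $m_u=40$ at one unit $u\in U$. Take $m_i=2$ at $b-39$ other units of $U$ and at $a$ units of $S\setminus\{w\}$, and $m_i=1$ elsewhere. Then (5) holds, so $A^\dagger$ exists and satisfies (T1).

In $A^\dagger$, the unit $u$ has more than $40a$ neighbors in $U$, each of degree below $6a$. Hence $s_u>6$. The scores sum to $n$, so $\min_Ss_j\le5$. This gives (T2).

**Condition (T3).** Let $A'$ differ from a graph of $\mathcal T$ in at most $2a^2$ edges, and suppose $x(z;A')=\kappa x^0+\lambda z$. We show that $A'\in\mathcal T$. Write $(e'_i,d'_i)$ for its types.

At most $16a$ units meet $a/4$ or more changed edges. Each of $U_1,U_2,S_1,S_2$ therefore contains a unit whose type moves by less than $a/4$ in both coordinates. Label these units $1,2,3,4$, respectively.

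Units 1 and 2 satisfy $e'_g/d'_g=\kappa a/q_g$, so
$$q_1e'_1d'_2=q_2e'_2d'_1 .$$
Since $0<e'_2<q_1$, the prime $q_1$ divides $d'_1$. Hence $d'_1=q_1$ and $\kappa=e'_1/a$.

Subtracting the exposure equations of units 3 and 4 eliminates $\lambda$ and gives
$$a\,p_1p_2\,(e'_3d'_4-e'_4d'_3)=e'_1\,b\,(p_2-p_1)\,d'_3d'_4 .$$
The integers $e'_1$, $b$ and $p_2-p_1$ lie in $(0,p_1)$, so $p_1p_2$ divides $d'_3d'_4$. Since $p_1<d'_4<2p_1$ and $0<d'_3<p_2$, we obtain $d'_3=p_1$ and $d'_4=p_2$. The equation becomes
$$a(e'_3p_2-e'_4p_1)=e'_1b(p_2-p_1).$$
The prime $a$ divides neither $b=4a-3$ nor $p_2-p_1\in(0,a)$. It therefore divides $e'_1$, which gives $e'_1=a$ and $\kappa=1$. Now $(e'_3-b)p_2=(e'_4-b)p_1$, and $|e'_3-b|<p_1$ forces $e'_3=b$. Unit 3 keeps its exposure, so $\lambda=0$.

Thus every unit keeps its exposure, and none is isolated. The original types are coprime pairs, so $(e'_i,d'_i)=m_i(e_i,d_i)$ for integers $m_i\ge1$. We have $m_w=1$ because $2(h+2)>n$.

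Counting the cut edges from both sides gives (5), so $a$ divides $\sum_S(m_i-1)$. If this sum were positive, the total degree of $S$ would have grown by at least $ap_1>5a^2$. Changing $2a^2$ edges raises it by at most $4a^2$. Hence both sums in (5) vanish, and $A'\in\mathcal T$. ∎

## Appendix B: Proof of Theorem 2

**Mixing.** Let $\mathcal B$ be the unit ball around the prior mean of $\theta$, and put
$$Q_t=\max_{A,\ \theta\in\mathcal B}\frac1{2\sigma^2}\sum_{\ell\le t}\|r_\ell-H(Z_\ell;A)\theta\|^2 .$$
There are finitely many graphs and allocations, so $Q_t=O(t)$ almost surely.

In round $t+1$, a refresh lands in $\mathcal B$ with probability at least $\pi_0(\mathcal B)e^{-Q_t}$. Given $\theta\in\mathcal B$, each edge update takes either value with probability at least $\min(\rho,1-\rho)e^{-Q_t}$. One sweep therefore moves between any two graphs with probability at least $e^{-O(t)}$.

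By Doeblin's coupling, after $K_{t+1}-1$ sweeps the graph is within total variation distance $(1-e^{-O(t)})^{K_{t+1}-1}$ of its posterior marginal. After the last sweep, the joint state is within the same distance of $\pi_t$. This distance tends to zero almost surely.

**Regret.** We use a martingale argument in the spirit of Kalkanli and Özgür (2020). Let $\mathcal F_t$ be generated by the data and the sampler's draws through round $t$. Given $\mathcal F_t$, the truth has law $\pi_t$ and is independent of $Z_{t+1}$. For each allocation $z$, put
$$p_t(z)=\mathbb P(Z^*=z\mid\mathcal F_t),\quad q_t(z)=\mathbb P(Z_{t+1}=z\mid\mathcal F_t),\quad g_t(z)=\mathbb E[f(z)\mid\mathcal F_t].$$
We have shown that $p_t-q_t\to0$ almost surely. For exact sampling, $p_t=q_t$. The Bayesian regret of round $t+1$ equals
$$\mathbb E\big[f(Z^*)-g_t(Z^*)\big]+\sum_z\mathbb E\big[(p_t(z)-q_t(z))g_t(z)\big].$$
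The sum tends to zero by Cauchy–Schwarz, since $g_t(z)$ is bounded in $L^2$.

The martingales $p_t$ and $g_t$ converge almost surely and in $L^1$ to limits $p_\infty$ and $g_\infty$. Almost surely $p_\infty(Z^*)>0$, so the conditional Borel–Cantelli lemma shows that $Z^*$ is played infinitely often. On the event that $z$ is played infinitely often, $f(z)$ is the limit of its observed average rewards, so $g_\infty(z)=f(z)$ there. Hence $g_\infty(Z^*)=f(Z^*)$ almost surely, and the first term also tends to zero. Averaging over rounds proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Round 1 uses no data, so $G=A^{(1)}$ is an Erdős–Rényi graph independent of the truth. In model (2), the chosen allocation depends only on the sampled graph. Let $S$ be the set treated in round 1 and $U$ its complement.

**Lemma 4.** *With probability $1-o(1)$, all degrees of $G$ lie in $[d/2,2d]$, and every unit has at least $d/20$ neighbors in each of $S$ and $U$.*

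*Proof.* The degree bounds follow from Chernoff's inequality when $C_1$ is large. Under them all scores are positive, so $S$ consists of $n/5$ units with the highest scores.

**The scores are spread out.** For $d\ge\log n$, we have $\|G-\mathbb EG\|=O(\sqrt d)$ with probability at least $1-1/n$ (Lei and Rinaldo, 2015, Theorem 5.2). The degree vector $\mathbf d=G\mathbf 1$ then satisfies $\|\mathbf d-d\mathbf 1\|=O(\sqrt{nd})$. Put $\xi_i=1/d_i-1/d$, so that $\|\xi\|=O(\sqrt n\,d^{-3/2})$. The score vector is
$$s=\mathbf d/d+\rho(\mathbf 1^\top\xi)\mathbf 1-\rho\xi+(G-\mathbb EG)\xi .$$
Thus $\|d\,s-\mathbf d-\zeta\mathbf 1\|=O(\sqrt n)$ for a scalar $\zeta$. All but $n/100$ units therefore satisfy $|d\,s_j-d_j-\zeta|=O(1)$.

Suppose an interval of length $24/d$ contains at least $n/20$ scores. Then $n/25$ degrees lie in an interval of bounded length, so $\Omega(n^2)$ pairs of units have equal degrees. The difference of two degrees is a difference of independent Binomial$(n-2,\rho)$ variables, and it vanishes with probability $O(d^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ no such interval exists.

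**Leaving one unit out.** Let $s^{-i}$ be the scores in the graph with $i$ deleted. For $j\ne i$ and large $d$,
$$|s_j-s_j^{-i}|\le\frac1{d_i}+\sum_{l\in\mathcal N_i\cap\mathcal N_j}\frac1{d_l(d_l-1)}\le\frac{12}d .$$
Let $I_i^+$ and $I_i^-$ be the $\lfloor n/10\rfloor$ units with the highest and lowest values of $s^{-i}$, with ties broken by index. Put $\vartheta=\min_Ss_j$.

If some unit of $I_i^+$ lay in $U$, then all units of $S\setminus(I_i^+\cup\{i\})$ would have scores in $[\vartheta,\vartheta+24/d]$. If some unit of $I_i^-$ lay in $S$, then all units of $U\setminus(I_i^-\cup\{i\})$ would have scores in $[\vartheta-24/d,\vartheta]$. Either case contradicts the spread of the scores. Hence $I_i^+\subseteq S$ and $I_i^-\subseteq U$ for every $i$.

The sets $I_i^\pm$ are independent of $\mathcal N_i$, so each $|\mathcal N_i\cap I_i^\pm|$ is Binomial$(\lfloor n/10\rfloor,\rho)$. It falls below $d/20$ with probability $e^{-\Omega(d)}$. A union bound finishes the proof. ∎

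We now prove the theorem. Condition on a graph $G$ satisfying Lemma 4 and on the true graph.

**Every flip changes the fit.** All exposures $x_i=x_i(Z_1;G)$ lie in $[1/40,39/40]$. Adding the edge $ij$ changes $x_i$ by $(Z_{1,j}-x_i)/(d_i+1)$. Deleting it changes $x_i$ by $(x_i-Z_{1,j})/(d_i-1)$. Every flip therefore changes the predicted reward at both endpoints by at least $\delta=\beta/(100d)$ in absolute value.

**The baselines absorb the misfit.** Consider an auxiliary run that holds the graph at $G$, always plays $Z_1$, and refreshes $\alpha$ in each sweep. It agrees with the real run until the first flip. Let $\bar r_i$ be the average reward of unit $i$ after $t$ rounds, and put $y_i=\bar r_i-\mu Z_{1,i}-\beta x_i$. Then $y_i$ is Gaussian, with variance $\tau^2+\sigma^2/t$ and mean at most $\beta$ in absolute value.

A refresh in round $t+1$ draws
$$\alpha_i\sim N(\omega y_i,\ \omega\sigma^2/t),\qquad\omega=\frac{\tau^2}{\tau^2+\sigma^2/t}.$$
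The residual $R_i=y_i-\alpha_i$ is thus Gaussian, with variance
$$(1-\omega)^2(\tau^2+\sigma^2/t)+\omega\sigma^2/t=\sigma^2/t .$$
Its mean has absolute value at most $\beta\sigma^2/\tau^2\le\delta/8$ when $c_1$ is small. Hence
$$\mathbb P\big(\max_i|R_i|>\delta/4\big)\le2n\,e^{-t\delta^2/(128\sigma^2)}.$$

**No flip occurs.** Suppose $\max_i|R_i|\le\delta/4$. A flip that changes the predictions at its endpoints by $u_i$ and $u_j$ has log-odds at most
$$\log\frac{1-\rho}\rho+\frac t{\sigma^2}\sum_{l\in\{i,j\}}\Big(R_lu_l-\frac{u_l^2}2\Big)\le\log n-\frac{t\delta^2}{2\sigma^2}.$$
Choose $c_1$ so that $\delta^2/(128\sigma^2)\ge7\log n$. The first flip then occurs in a given sweep of round $t+1$ with probability at most $3n^{3-7t}$. Summing over $K_{t+1}\le n^{t+1}$ sweeps and all $t\ge1$, the conditional probability of any flip is $O(n^{-2})$. Together with Lemma 4, this proves the first claim.

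The bound $O(n^{-2})$ is uniform in the two graphs, and these graphs determine $f(Z^*)-f(Z_1)$. Given $G$, the allocation $Z_1$ treats a fixed set of $B$ units, and the law of the true graph is invariant under relabeling. The conditional mean of $f(Z^*)-f(Z_1)$ is therefore $\Delta_n$. The regret bound follows. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** This is GLV's argument. Treat each unit alone for $\lceil8\sigma^2\gamma^{-2}\log(n^2T)\rceil$ rounds, and threshold the average responses at $\gamma/2$. A Gaussian tail bound shows that the whole graph is recovered with probability at least $1-1/T$. Then play the optimal allocation for the recovered graph. Each round loses at most $n\gamma$, which gives the stated bound.

**The instance.** Let $m=\lfloor(n-2)/6\rfloor$. The graph $A^0$ has two disjoint parts, and all remaining units are isolated.

- Let $P=P_0\cup P_1\cup\dots\cup P_m$, where $P_0$ is a singleton and $P_1,\dots,P_m$ are pairs, all disjoint. For $0\le i\le m$, a hub $h_i$ is joined to all of $P\setminus P_i$.
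- A set $J$ of $m$ units is completely joined to a set of $2m$ further units.

The value of an allocation is $\gamma$ times the size of the union of the treated neighborhoods. Hubs and units of $J$ have degree at most $2m$, and all other units have degree at most $m$. Two hubs cover at most $2m+1$ units, and two units of $J$ cover $2m$.

For $1\le i\le m$ and $j\in J$, let $A^{ij}$ be $A^0$ with $j$ also joined to both units of $P_i$. Let $D_{ij}(Z)$ count the units whose mean reward under $Z$ differs between $A^0$ and $A^{ij}$. Write $D(Z)=\sum_{i,j}D_{ij}(Z)$, and let $\Delta(Z)$ be the regret of $Z$ under $A^0$. Then:

| Allocation $Z$ | Value under $A^0$ | $\Delta(Z)$ | $D(Z)$ |
|---|---|---|---|
| $\{h_0,j\}$, $j\in J$ | $4m\gamma$ | $0$ | $0$ |
| $\{h_i,j\}$, $i\ge1$, $j\in J$ | $(4m-1)\gamma$ | $\gamma$ | $2$ |
| any other | $\le3m\gamma$ | $\ge m\gamma$ | $\le4m$ |

To verify the last column, note that the added edges matter to $P_i$ only if $j$ is treated and $P_i$ is otherwise uncovered. They matter to $j$ only if a unit of $P_i$ is treated. Each treated unit thus contributes at most $2m$ to $D(Z)$.

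In every row, $D(Z)\le4\Delta(Z)/\gamma$.

**Change of measure.** Fix a policy and let $R$ be its maximum regret over all graphs. Let $\mathbb P_0$ and $\mathbb P_{ij}$ be the laws of its history under $A^0$ and $A^{ij}$. The chain rule for relative entropy gives
$$\sum_{i,j}\mathrm{KL}(\mathbb P_0,\mathbb P_{ij})=\frac{\gamma^2}{2\sigma^2}\sum_{t\le T}\mathbb E_0D(Z_t)\le\frac{2\gamma}{\sigma^2}R.\tag{6}$$

Let $E$ be the event that allocations from the first row are played at least $T/2$ times. Under $A^0$, the event $E^c$ costs at least $\gamma T/2$. Under $A^{ij}$, those allocations still have value $4m\gamma$, while $\{h_i,j\}$ has value $(4m+1)\gamma$. So $E$ costs at least $\gamma T/2$ under $A^{ij}$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that
$$\mathbb P_0(E^c)+\mathbb P_{ij}(E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_{ij})}.$$
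Hence $\mathrm{KL}(\mathbb P_0,\mathbb P_{ij})\ge\log(\gamma T/(8R))$ for each of the $m^2$ alternatives. Substituting into (6),
$$R\ge\frac{m^2\sigma^2}{2\gamma}\log\frac{\gamma T}{8R}.$$
Taking the infimum over policies gives the same inequality for $R_T^*$. By the upper bound, $R_T^*=O(\log T)$, so the logarithm is at least $(1-o(1))\log T$. This proves the lower bound. ∎
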